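# Asymptotically Optimal Multi-type Sensor Placement for Nonlinear Bayesian Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to spend a budget on point sensors of several types so as to maximize the exact expected information gain (EIG) in a nonlinear inverse problem with a Gaussian prior. We solve this problem in the limit of a large budget, with prices and noise levels fixed, when the observed states agree on small scales with random multiples of a stationary Gaussian field. We verify this condition for interior sensors in lognormal Darcy flow, with Matérn-type priors of any smoothness and in any dimension. The optimal sensor density and mix of types are given by a pointwise formula that requires only forward solves. We also find the limit of the pure-BAE EIG, the Bayesian approximation error lower bound that Maio, Alexanderian, Koval and Nicholson propose as a design objective. Two consequences follow for planar flow with prescribed inflow and a nondegenerate, non-diffusing tracer. First, optimal designs use both pressure and tracer sensors almost everywhere, whatever their prices. Second, if the mean log-permeability has an additional uncertainty of variance $t^2$, then for large $t$ the pure-BAE criterion buys the wrong type, and its designs have asymptotic efficiency at most $Ce^{-\delta t^2}$.

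## 1 Introduction

We consider Bayesian inverse problems governed by partial differential equations (PDEs) in which several kinds of sensors are on offer. Given a budget $B$, one must decide how to divide it among the types and where to put the sensors. The natural objective is the EIG, which has no closed form when the parameter-to-observable map is nonlinear.

Maio, Alexanderian, Koval and Nicholson [12] formulate this task as a knapsack problem. In the nonlinear case they maximize the *pure-BAE EIG*, which is built from first and second moments by the Bayesian approximation error (BAE) approach. They prove that it is a lower bound for the exact EIG, and note that it is a good proxy if the gap depends little on the design. Three questions remain. What does the exact optimum look like? When is it worth buying more than one type? Does the proxy find the optimum?

We answer these questions as $B\to\infty$. For example, take the planar pressure and concentration model of [12], without discretization and with sensors in an interior square. The optimal EIG is then asymptotic to an explicit multiple of $B^{1/3}$, and the optimal density of pressure sensors is proportional to
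$$
\big(\mathbb E\,|\nabla p(x)|^{2/3}\big)^{3/2},
$$
where the expectation is over the prior.

**Related work.** The pure-BAE criterion originates in [10], building on [9, 13]. Other tractable objectives use Laplace approximations [20] or covariance and Fisher information bounds [5]. The guarantees in [5] have errors that depend on the nonlinearity of the model. The exact EIG is submodular for independent noise [11], so a $1-1/e$ approximation is available if it can be evaluated [18]. Sensors of different fidelities are treated for linear models in [15].

Large-sample asymptotics of information are classical in finite dimensions [4]. For Gaussian fields they follow from eigenvalue asymptotics [19, 17]. Small-noise filtering of scalar diffusions [14] is a one-dimensional nonlinear precedent, and limiting design densities go back to Sacks and Ylvisaker [16]. We borrow piecewise polynomial eigenvalue estimates from Birman and Solomyak [2], the notion of a controlled function from Gubinelli [7], and pointwise elliptic estimates from Calderón and Zygmund [3]. To our knowledge, neither the optimal multi-type design for the exact EIG nor the asymptotic BAE gap has been determined for a nonlinear PDE model.

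**Contributions.** Throughout, prices and noise levels are fixed and $B\to\infty$.

- Under a local structure condition (Assumption 4.1), we compute the leading term of the exact and pure-BAE EIG, with an upper bound that is uniform over all designs (Theorem 4.2). This gives the asymptotically optimal designs for both criteria (Theorem 4.3).
- We characterize when the limiting BAE gap vanishes (Proposition 4.4). For two linearly independent sensor types of Darcy form, we find the smoothness threshold above which both are used at all prices (Theorem 4.5).
- We verify the condition for lognormal Darcy flow (Proposition 5.1). In a planar pressure and tracer problem, we show that exact maximizers of the pure-BAE EIG can have arbitrarily small asymptotic efficiency (Theorem 5.4).

## 2 Background

### 2.1 Notation

All random variables other than measurement noise are functions of a separable Gaussian Hilbert space $\mathcal H$. This space contains a white noise $W$ on $\mathbb R^d$ and the centered parameter $m-\mathbb Em$. We write $\|\cdot\|_2$ and $\|\cdot\|_4$ for norms over the probability space, and $\Pi^\perp$ for the orthogonal projection of $L^2$ onto $(\mathbb R\oplus\mathcal H)^\perp$. If $f$ is a function of $m$, then $\Pi^\perp f$ is the residual of its affine regression on $m$.

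Sensors lie in a half-open cube $Q_0\subset\mathbb R^d$. A dyadic subcube $Q$ has side $\ell(Q)$ and center $x_Q$. A *partition* is a division of $Q_0$ into congruent dyadic cubes. Brackets $\langle\cdot\rangle$ denote the average over $\omega\in S^{d-1}$.

Fix a regularity exponent $\theta>0$, let $v_d$ be the volume of the unit ball, and set
$$
s=\theta+\frac d2,\qquad \alpha=\frac d{2s}\in(0,1),\qquad \kappa=\frac{\pi v_d}{2(2\pi)^d\sin\pi\alpha}.
$$
We use the identity
$$
z^\alpha=\frac{\alpha\sin\pi\alpha}{\pi}\int_0^\infty\log(1+z/\lambda)\,\lambda^{\alpha-1}d\lambda,\qquad z\ge0. \tag{2.1}
$$
For a continuous positive semidefinite matrix function $N$ on the sphere, it gives
$$
\frac1{2(2\pi)^d}\int_{\mathbb R^d}\log\det\big(I+|\zeta|^{-2s}N(\zeta/|\zeta|)\big)\,d\zeta=\kappa\,\langle\operatorname{tr}N^\alpha\rangle. \tag{2.2}
$$

### 2.2 Multi-type sensor selection

A *field* is a bounded map $v=(v_1,\dots,v_K):Q_0\to(L^2)^K$. A sensor of type $i$ at $x$ costs $\gamma_i$ and returns $v_i(x)$ with independent Gaussian noise of variance $\sigma_i^2$. Its precision per unit cost is $\tau_i=1/(\gamma_i\sigma_i^2)$.

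We encode a set of sensors by measures $\mu=(\mu_1,\dots,\mu_K)$, where each sensor of type $i$ contributes an atom of mass $\gamma_i/B$ to $\mu_i$. The budget constraint is $\|\mu\|:=\sum_i\mu_i(Q_0)\le1$. It is convenient to call any tuple of finitely supported nonnegative measures a *design*.

Let $F$ be the vector with entries $\sqrt{B\tau_i\mu_i(\{x\})}\,v_i(x)$, and let $Z$ be an independent standard normal vector. Define
$$
\Psi(v;\mu)=I(F;F+Z),\qquad U(v;\mu)=\tfrac12\log\det(I+\operatorname{Cov}F),
$$
$$
\Psi^{\mathbf O}(v;\mu)=U(v;\mu)-U(\Pi^\perp v;\mu).
$$
When $v$ is a function of $m$, $\Psi$ is the exact EIG. By Sylvester's identity, $\Psi^{\mathbf O}$ is the pure-BAE EIG of [12, Section 4.1], in a form that needs no discretization. The quantity $U$ is the EIG of a Gaussian field with the covariance of $v$, so $\Psi\le U$.

In Sections 2.3 and 3, and in the proof of Theorem 4.2, we absorb $\sqrt{\tau_i}$ into $v_i$ and assume $\tau_i=1$.

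### 2.3 Comparing observation models

The first lemma allows us to perturb either the field or the design.

**Lemma 2.1.** *Let $\mathcal I$ be $\Psi$ or $U$. For fields $v,e$ and any design,*
$$
\big|\mathcal I(v+e)^{1/2}-\mathcal I(v)^{1/2}\big|\le U(e)^{1/2},\qquad U(\Pi^\perp e)\le U(e).
$$
*For two designs, $|U(v;\mu)-U(v;\mu')|\le U(v;|\mu-\mu'|)$.*

*Proof.* Split the noise into independent parts of variances $t$ and $1-t$, and add one part to $v$ and the other to $e$. The two observations are conditionally independent given $(v,e)$, and their sum is the observation of $v+e$. Hence
$$
\Psi(v+e)\le\Psi(v/\sqrt t)+\Psi(e/\sqrt{1-t})\le\frac{\Psi(v)}t+\frac{U(e)}{1-t}.
$$
The second step uses concavity of mutual information in the signal-to-noise ratio [8]. Optimizing over $t$, and repeating with $(v+e,-e)$, proves the claim for $\Psi$. Applying it to a Gaussian pair with the covariance of $(v,e)$ proves it for $U$.

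The projection $\Pi^\perp$ decreases covariance matrices, which gives the second inequality. Finally, $U$ is monotone and subadditive in the design, and $\mu\le\mu'+|\mu-\mu'|$. ∎

Define
$$
[v]^2=\limsup_{B\to\infty}B^{-\alpha}\sup_{\|\mu\|\le1}U(v;\mu).
$$
Lemma 2.1 gives $[v+e]\le[v]+[e]$. It also shows that replacing $v$ by $v+e$ changes each of $\Psi$, $U$ and $\Psi^{\mathbf O}$ by at most
$$
\big(2[e](2[v]+[e])+o(1)\big)B^\alpha, \tag{2.3}
$$
uniformly over $\|\mu\|\le1$. We call $e$ *negligible* if $[e]=0$. A field with values in a fixed finite-dimensional subspace of $L^2$ has $U=O(\log B)$ and is negligible.

Fix an integer $r>\theta$. For a cube $Q$, let
$$
\operatorname{osc}_Q(v)=\max_i\,\inf_P\,\sup_{x\in Q}\|v_i(x)-P(x)\|_2,
$$
where $P$ ranges over polynomials of degree at most $r$ with coefficients in $L^2$.

**Lemma 2.2.** *Suppose that $v$ vanishes outside a finite union $E$ of dyadic cubes, and that $\operatorname{osc}_Q(v)\le\eta\,\ell(Q)^\theta$ for all sufficiently small dyadic $Q$. Then $[v]^2\le C\eta^{2\alpha}|E|^{1-\alpha}$, where $C=C(d,\theta,r,K)$.*

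*Proof.* Let $\|\mu\|\le1$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\operatorname{Cov}F$. Approximate $v$ by polynomials on the dyadic cubes of a small side $\ell$. This approximates $F$, with mean squared error at most $4B\eta^2\ell^{2\theta}$, by a vector in a deterministic subspace of dimension at most $n_\ell=C|E|\ell^{-d}$. Thus $\sum_{n>n_\ell}\lambda_n\le4B\eta^2\ell^{2\theta}$.

Choose $\ell$ so that $n/2^{d+1}<n_\ell\le n/2$. We obtain
$$
\lambda_n\le CB\eta^2|E|^{2\theta/d}n^{-1/\alpha}\qquad(n\ge n_0),
$$
where $n_0$ does not depend on $B$ or $\mu$. The first $n_0$ eigenvalues contribute $O(\log B)$ to $U$. For the others, use $\sum_n\log(1+zn^{-1/\alpha})\le Cz^\alpha$ and $2\theta\alpha/d=1-\alpha$. ∎

## 3 Linear inverse problems

We first treat Gaussian fields with piecewise constant coefficients. Nuisance components are included because they will represent the approximation error.

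### 3.1 Problem formulation

Let $q:S^{d-1}\to\mathbb C^J$ be smooth, with $q(-\omega)=\overline{q(\omega)}$. Let $\chi$ be a smooth radial function that vanishes near $0$ and equals $1$ for $|\xi|\ge1$. The *reference field* is
$$
X(x)=\int k(x-y)\,W(dy),\qquad \hat k(\xi)=\chi(\xi)|\xi|^{-s}q(\xi/|\xi|).
$$
The kernel $k$ is real, belongs to $L^1\cap L^2$, and is smooth away from $0$. It decays rapidly at infinity, as do its derivatives.

Let $X^1,\dots,X^n$ be independent copies of $X$. Let $\beta_{il}:Q_0\to\mathbb R^J$ be deterministic and constant on the cells of some partition. Set
$$
v_i=\sum_{l=1}^n\beta_{il}\cdot X^l,\qquad A(x,\omega)=\big(\beta_{il}(x)\cdot q(\omega)\big)_{i,l}.
$$
For $\rho\in\mathbb R_+^K$, write $R=\operatorname{diag}\rho$ and $|\rho|=\sum_i\rho_i$, and define
$$
G(x,\rho)=\kappa\,\langle\operatorname{tr}(A^*RA)^\alpha\rangle .
$$
Let $v'$ and $G'$ be the same objects with the term $l=1$ omitted. By (2.2) and the monotonicity and subadditivity of $\log\det(I+\cdot)$, both $G$ and $G'$ are $\alpha$-Hölder in $\rho$.

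A *density* is a function $\rho\in L^1(Q_0;\mathbb R_+^K)$ with $\|\rho\|:=\int|\rho|\le1$. For a partition $\mathcal P$, the *histogram* $\mu^{\mathcal P}$ is the density equal to $\mu(Q)/|Q|$ on each $Q\in\mathcal P$. We define $\rho^{\mathcal P}$ likewise.

The relevant resolution is $h=B^{-1/(2s)}$, for which $h^{-d}=Bh^{2\theta}=B^\alpha$. Designs $\mu^B$ with $\|\mu^B\|\le1$ are *well spread with density $\rho$* if there are dyadic lengths $\ell_B=o(h)$ such that
$$
\sum_i\sum_{\ell(Q)=\ell_B}\Big|\mu_i^B(Q)-\int_Q\rho_i\Big|\to0 .
$$
Every density can be realized in this way by actual sensors. Since $2s>d$, we can choose $B^{-1/d}\ll\ell_B\ll h$ and place
$$
\Big\lfloor\frac B{\gamma_i}\int_Q\rho_i\Big\rfloor\ \text{ sensors of type } i \text{ anywhere in each cube } Q \text{ of side } \ell_B. \tag{3.1}
$$
The locations may be distinct, so the restriction to one sensor per location in [12] causes no loss.

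### 3.2 A periodic cell

For a dyadic cube $Q$ of side $L$, define
$$
X_Q(x)=\int_Q\sum_{j\in\mathbb Z^d}k(x-y+Lj)\,W(dy)=\sum_{\xi\in(2\pi/L)\mathbb Z^d}\hat k(\xi)e_\xi(x)w_\xi .
$$
Here $e_\xi=L^{-d/2}e^{i\xi\cdot x}$, and the variables $w_\xi=\int_Q\overline{e_\xi}\,dW$ are orthonormal. Fields $X_Q$ belonging to disjoint cubes are independent.

**Lemma 3.1.** *On every sufficiently small cube of side $\ell$, there is a polynomial $P$ of degree at most $r$ with $\sup_x\|X(x)-P(x)\|_4\le C\ell^\theta$. The same holds for $X_Q$. The components of $\mathbf 1_Q(X-X_Q)$ are negligible.*

*Proof.* Frequencies above $1/\ell$ contribute variance $O(\ell^{2\theta})$. For the remaining part, derivatives of order $r+1$ have variance $O(\ell^{2\theta-2r-2})$, so we take its Taylor polynomial. The error is Gaussian, so its $L^2$ and $L^4$ norms are comparable.

In the interior of $Q$, the difference $X-X_Q$ involves $k$ only away from its singularity, so it is a smooth $L^2$-valued function. By Lemma 2.2, it is negligible outside any dyadic boundary layer $E$. On $E$, the first claim and Lemma 2.2 give the bound $C|E|^{1-\alpha}$. Let $|E|\to0$. ∎

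**Lemma 3.2.** *Suppose $\beta$ is constant on $Q$. Obtain $v_Q,v_Q'$ from $v,v'$ by replacing each $X^l$ with $X^l_Q$, and consider designs supported in $Q$ with $\|\mu\|\le1$.*

*(a) Uniformly in $\mu$,*
$$
B^{-\alpha}\big(U(v_Q;\mu)-U(v_Q';\mu)\big)\le|Q|\,(G-G')\big(x_Q,\mu(Q)/|Q|\big)+o(1).
$$

*(b) Fix $\rho\in\mathbb R^K_+$. If $\mu^B(Q')=\rho|Q'|$ for all dyadic $Q'\subset Q$ of side $\ell_B=o(h)$, then $B^{-\alpha}U(v_Q;\mu^B)\to|Q|\,G(x_Q,\rho)$.*

*Proof.* Let $f_i(x)$ be the row vector of coefficients of $(v_Q)_i(x)$ in the orthonormal family $(w^l_\xi)$. Then
$$
2U(v_Q;\mu)=\log\det(I+M),\qquad M=B\sum_i\int f_i^*f_i\,d\mu_i .
$$
Since $|e_\xi|^2=1/|Q|$, the diagonal block of $M$ at a frequency $|\xi|\ge1$ is
$$
M_{\xi\xi}=|h\xi|^{-2s}A^*RA,\qquad R=\operatorname{diag}\big(\mu(Q)/|Q|\big),
$$
with $A$ evaluated at $\xi/|\xi|$.

(a) Let $M'$ be the principal submatrix with $l\ge2$, and put
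$$
H(M)=\log\det(I+M)-\log\det(I+M').
$$
This is the log-determinant of a Schur complement of $I+M$. Schur complements are matrix concave, so $H$ is concave. It is also unchanged when $M$ is conjugated by a diagonal matrix with one sign for each frequency. Averaging over all signs gives
$$
H(M)\le\sum_\xi H(M_{\xi\xi}).
$$
This holds first for finitely many frequencies, and then in general because $M$ is trace class.

The finitely many terms with $|\xi|<1$ are $O(\log B)$. Multiplied by $h^d$, the others form a Riemann sum in $\zeta=h\xi$, dominated by the integrable decreasing function $n\log(1+C|\zeta|^{-2s})$. The sum converges uniformly for bounded $R$, and (2.2) gives (a).

(b) Retain only the frequencies $\Lambda^{-1}\le h|\xi|\le\Lambda$. By Fischer's inequality $\det(I+M)\le\prod_\xi\det(I+M_{\xi\xi})$, the discarded field has $\limsup B^{-\alpha}U\le\varepsilon_\Lambda$, where $\varepsilon_\Lambda\to0$ as $\Lambda\to\infty$.

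On the retained band,
$$
|f_i(x)|\le C_\Lambda h^\theta,\qquad|f_i(x)-f_i(x')|\le C_\Lambda h^{\theta-1}|x-x'| .
$$
Replacing $\mu^B$ by $\rho\,dx$ therefore changes $M$ by $O(Bh^{2\theta}\ell_B/h)=o(B^\alpha)$ in trace norm. The function $\log\det(I+\cdot)$ is $1$-Lipschitz in this norm on positive semidefinite matrices. For $\rho\,dx$, the matrix $M$ is block diagonal, so its log-determinant is the Riemann sum above, restricted to the band. Let $B\to\infty$ and then $\Lambda\to\infty$, using Lemma 2.1. ∎

### 3.3 Piecewise constant coefficients

**Proposition 3.3.** *(a) If $\beta$ is constant on the cells of $\mathcal P$, then uniformly over $\|\mu\|\le1$,*
$$
B^{-\alpha}\big(U(v;\mu)-U(v';\mu)\big)\le\int_{Q_0}(G-G')(x,\mu^{\mathcal P}(x))\,dx+o(1).
$$

*(b) If $\mu^B$ is well spread with density $\rho$, then $B^{-\alpha}U(v;\mu^B)\to\int_{Q_0}G(x,\rho(x))\,dx$. The same holds for $v'$ and $G'$.*

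*Proof.* By Lemmas 2.2 and 3.1, $[v]$ and $[v']$ are finite, and replacing $v,v'$ by $v_Q,v'_Q$ on every $Q\in\mathcal P$ is a negligible change. After this change the cells are independent, so $U$ is a sum over cells. Part (a) follows from Lemma 3.2(a).

For (b), rescale the atoms of $\mu^B$ in each cube of side $\ell_B$, adding an atom if necessary, so that the masses equal those of $\rho^{\mathcal P}$. This changes the design by at most $\|\rho-\rho^{\mathcal P}\|+o(1)$ in total variation. Multiplying a design by $t$ is the same as multiplying $B$ by $t$. Hence Lemmas 2.1 and 3.2(b) give
$$
\limsup_{B\to\infty}\Big|B^{-\alpha}U(v;\mu^B)-\int G(x,\rho^{\mathcal P})\Big|\le[v]^2\|\rho-\rho^{\mathcal P}\|^\alpha .
$$
Refining $\mathcal P$ completes the proof. ∎

## 4 Nonlinear inverse problems

### 4.1 Locally Gaussian states

Let $u=(u_1,\dots,u_K)$ be the field of observed states, a function of $m$. We require that on small cubes each state be a random multiple of $X$, up to a polynomial.

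**Assumption 4.1.** There are uniformly continuous maps $b_i:Q_0\to(L^4)^J$ such that
$$
\max_{\ell(Q)=\ell}\operatorname{osc}_Q\big(u_i-b_i(x_Q)\cdot X\big)=o(\ell^\theta)\qquad(\ell\to0).
$$

The coefficients $b_i$ may depend on $X$ in any way, and the nonlinearity need not be small. Define a random vector $y=y(x,\omega,\rho)\in\mathbb C^K$ by
$$
y_i=\sqrt{\tau_i\rho_i}\;b_i(x)\cdot q(\omega),
$$
and set
$$
\phi(x,\rho)=\kappa\,\big\langle\mathbb E|y|^{2\alpha}\big\rangle,\qquad
\phi^{\mathbf O}(x,\rho)=\kappa\,\big\langle\operatorname{tr}(\mathbb E\,yy^*)^\alpha-\operatorname{tr}(\operatorname{Cov}y)^\alpha\big\rangle. \tag{4.1}
$$
For a density $\rho$, let $\Phi(\rho)=\int_{Q_0}\phi(x,\rho(x))\,dx$, and define $\Phi^{\mathbf O}$ likewise.

Both integrands are nonnegative and continuous. In $\rho$ they are $\alpha$-homogeneous, $\alpha$-Hölder and concave. For $\phi^{\mathbf O}$, concavity follows from (2.2) and the concavity of $H$ in Lemma 3.2. We write $\Psi^\bullet,\Phi^\bullet,\phi^\bullet$ in statements that hold for both criteria.

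### 4.2 The large-budget limit

**Theorem 4.2.** *Suppose Assumption 4.1 holds.*

*(a) For every $\varepsilon>0$ and every sufficiently fine partition $\mathcal P$, there is $B_0$ such that*
$$
B^{-\alpha}\Psi^\bullet(u;\mu)\le\Phi^\bullet(\mu^{\mathcal P})+\varepsilon\qquad\text{for all }B\ge B_0,\ \|\mu\|\le1 .
$$

*(b) If $\mu^B$ is well spread with density $\rho$, then $B^{-\alpha}\Psi^\bullet(u;\mu^B)\to\Phi^\bullet(\rho)$.*

*Proof.* We reduce to coefficients that are independent of the reference field, and then treat the two criteria separately.

*Step 1: reduction.* Fix $\eta>0$. By uniform continuity and martingale convergence, there is a random function $\bar b$ with the following properties:

- it is constant in $x$ on the cells of a partition and takes finitely many values;
- it is measurable with respect to a finite-dimensional subspace $\mathcal H_1\subset\mathcal H$;
- it satisfies $\sup_{i,x}\|b_i(x)-\bar b_i(x)\|_4\le\eta$.

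Let $\widetilde X=X-\mathbb E[X\mid\mathcal H_1]$, which is independent of $\mathcal H_1$, and put $v_i=\bar b_i\cdot\widetilde X$.

On a small cube $Q$, write
$$
u_i-\bar b_i\cdot X=\big(u_i-b_i(x_Q)\cdot X\big)+\big(b_i(x_Q)-\bar b_i\big)\cdot X .
$$
By Assumption 4.1, Lemma 3.1 and Hölder's inequality, its oscillation is at most $C\eta\,\ell(Q)^\theta$. The field $\bar b\cdot(X-\widetilde X)$ takes values in a finite-dimensional space and is negligible. Lemma 2.2 gives $[u-v]^2\le C\eta^{2\alpha}$. The same argument with $\bar b=0$ gives $[u]<\infty$.

By (2.3), replacing $u$ with $v$ changes $B^{-\alpha}\Psi^\bullet$ asymptotically by an amount that tends to zero with $\eta$, uniformly in the design. By continuity and homogeneity, replacing $b$ with $\bar b$ changes $\phi^\bullet(x,\rho)$ by $o_\eta(1)|\rho|^\alpha$. Since $\int|\rho|^\alpha\le|Q_0|^{1-\alpha}$, it changes $\Phi^\bullet$ by $o_\eta(1)$, uniformly over densities. It is therefore enough to prove (a) and (b) for $v$ and $\bar b$.

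*Step 2: the exact EIG.* Let $\bar b$ take $n$ values. Given $\bar b=\beta$, the field $v$ is the Gaussian field $\beta\cdot\widetilde X$. The chain rule gives
$$
0\le\Psi(v;\mu)-\sum_\beta\mathbb P(\bar b=\beta)\,U(\beta\cdot\widetilde X;\mu)=I(\bar b;\text{data})\le\log n .
$$
Replacing $\widetilde X$ by $X$ is a negligible change. Apply Proposition 3.3 to each $\beta$, with a single copy of $X$, and average. The resulting integrand is $\phi$ for $\bar b$.

*Step 3: the pure-BAE EIG.* Choose an orthonormal basis $g_1=1,g_2,\dots,g_n$ of the real functions of $\bar b$, and write $\bar b_i=\sum_l\beta_{il}g_l$. The fields $g_l\widetilde X$ are centered and mutually uncorrelated, and each has the covariance of $\widetilde X$.

The first of them lies in $\mathcal H$. For $l\ge2$, independence shows that $g_l\widetilde X$ is orthogonal to $\mathcal H_1$, because $\mathbb E\widetilde X=0$. It is also orthogonal to $\mathcal H\ominus\mathcal H_1$, because $\mathbb Eg_l=0$. Thus
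$$
v_i=\sum_{l\ge1}\beta_{il}\cdot g_l\widetilde X,\qquad\Pi^\perp v_i=\sum_{l\ge2}\beta_{il}\cdot g_l\widetilde X .
$$
The functional $U$ depends only on covariances. We may therefore replace the $g_l\widetilde X$ by independent copies of $\widetilde X$, and then, negligibly, by independent copies of $X$. Proposition 3.3 now applies.

For $y$ formed from $\bar b$, we have $R^{1/2}AA^*R^{1/2}=\mathbb E\,yy^*$. Deleting the first column of $A$ turns this matrix into $\operatorname{Cov}y$. Hence $G-G'$ equals $\phi^{\mathbf O}$ for $\bar b$. ∎

### 4.3 Optimal designs

Let $\Psi^\bullet_{\max}(B)$ be the supremum of $\Psi^\bullet$ over sensor sets of cost at most $B$. A family of such sets is *asymptotically optimal* if its value divided by $\Psi^\bullet_{\max}(B)$ tends to one. Let $\Delta$ be the probability simplex in $\mathbb R^K$, and define
$$
w^\bullet(x)=\max_{\pi\in\Delta}\phi^\bullet(x,\pi).
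$$

**Theorem 4.3.** *Suppose Assumption 4.1 holds and $w^\bullet\not\equiv0$. Then*
$$
\lim_{B\to\infty}B^{-\alpha}\Psi^\bullet_{\max}(B)=\max_\rho\Phi^\bullet(\rho)=\Big(\int_{Q_0}(w^\bullet)^{1/(1-\alpha)}\Big)^{1-\alpha}.
$$
*The maximizing densities are exactly those of the form*
$$
\rho(x)=\pi(x)\,\frac{w^\bullet(x)^{1/(1-\alpha)}}{\int_{Q_0}(w^\bullet)^{1/(1-\alpha)}},\qquad\pi(x)\in\operatorname*{arg\,max}_{\Delta}\phi^\bullet(x,\cdot). \tag{4.2}
$$
*For any such $\rho$, the sensor sets (3.1) are asymptotically optimal. Conversely, every weak limit point of an asymptotically optimal family has a density of the form (4.2).*

*Proof.* Homogeneity and Hölder's inequality give
$$
\Phi^\bullet(\rho)\le\int w^\bullet|\rho|^\alpha\le\|w^\bullet\|_{L^{1/(1-\alpha)}},
$$
with equality exactly for (4.2). Theorem 4.2 then gives the limit and the optimality of (3.1).

Now let $\mu^B$ be asymptotically optimal. Apply Theorem 4.2(a) along partitions that are refined sufficiently slowly. The resulting histograms $\rho^B$ satisfy $\Phi^\bullet(\rho^B)\to\max\Phi^\bullet$, and $\mu^B-\rho^Bdx$ tends weakly to zero.

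The functions $|\rho^B|^\alpha$ lie in the unit ball of $L^{1/\alpha}$ and asymptotically attain equality in Hölder's inequality. By uniform convexity they converge in $L^{1/\alpha}$, so $\rho^B$ is uniformly integrable. Every limit point is therefore a weak $L^1$ limit point. Since $\Phi^\bullet$ is concave and continuous in $L^1$, it is weakly upper semicontinuous, and the limit point is a maximizer. ∎

**Remark.** If several types measure the same state, $\phi$ depends on them only through $\sum_i\tau_i\rho_i$. Among those types, only the ones with the largest precision per unit cost receive a positive share in the limit.

### 4.4 The BAE gap and the value of mixing

For $\lambda>0$ and $z\in\mathbb C^K$, let $\mathcal L_\lambda(z)=|1-z^*y|^2+\lambda|z|^2$. Direct minimization and the matrix determinant lemma give
$$
\min_z\mathcal L_\lambda=\frac{\lambda}{\lambda+|y|^2},\qquad
\min_z\mathbb E\mathcal L_\lambda=\frac{\det(\lambda I+\operatorname{Cov}y)}{\det(\lambda I+\mathbb E\,yy^*)}.
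$$
Put $\kappa'=\kappa\alpha\sin(\pi\alpha)/\pi$. By (2.1),
$$
\phi=-\kappa'\Big\langle\int_0^\infty\mathbb E\log\min_z\mathcal L_\lambda\;\lambda^{\alpha-1}d\lambda\Big\rangle,\qquad
\phi^{\mathbf O}=-\kappa'\Big\langle\int_0^\infty\log\min_z\mathbb E\mathcal L_\lambda\;\lambda^{\alpha-1}d\lambda\Big\rangle. \tag{4.3}
$$
The two criteria differ only in the position of the prior expectation.

**Proposition 4.4.** *We have $\phi^{\mathbf O}(x,\rho)\le\phi(x,\rho)$, with equality if and only if $y(x,\omega,\rho)$ is deterministic for almost every $\omega$.*

*Proof.* We have
$$
\log\min_z\mathbb E\mathcal L_\lambda\ge\log\mathbb E\min_z\mathcal L_\lambda\ge\mathbb E\log\min_z\mathcal L_\lambda .
$$
Equality in the second step forces $|y|$ to be deterministic. Equality in the first forces the same of the unique minimizer $y/(\lambda+|y|^2)$. The converse is immediate. ∎

For Darcy flow, $q(\omega)$ will be a multiple of $\omega$. A sensor of type $i$ then receives no leading-order signal from frequencies perpendicular to $b_i$. The next result shows when covering those frequencies is worth any price.

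**Theorem 4.5.** *Let $K=2$, $d\ge2$ and $q(\omega)=iq_0\omega$ with $q_0>0$. Suppose that $b_1(x)$ and $b_2(x)$ are linearly independent with positive probability.*

*(a) If $\alpha\le1/2$, then every maximizer $\pi\in\Delta$ of $\phi(x,\cdot)$ has $\pi_1,\pi_2>0$, for all prices and noise levels.*

*(b) If $\alpha>1/2$ and $\mathbb E[|b_1(x)|^{2\alpha-2}|b_2(x)|^2]<\infty$, then $\pi_2=0$ whenever $\tau_2/\tau_1$ is sufficiently small.*

*Proof.* Let $a_i=q_0\sqrt{\tau_i}\,|b_i(x)\cdot\omega|$. The function $\varepsilon\mapsto\phi(x,(1-\varepsilon,\varepsilon))$ is concave. By homogeneity and monotone convergence, its right derivative at $0$ is
$$
\kappa\alpha\,\mathbb E\big\langle a_1^{2\alpha-2}a_2^2-a_1^{2\alpha}\big\rangle .
$$
When $b_1$ and $b_2$ are linearly independent, $a_1$ vanishes to first order on an equator on which $a_2$ is not identically zero. For $\alpha\le1/2$ the derivative is therefore $+\infty$, and the other endpoint is symmetric. For $\alpha>1/2$ the singularity is integrable, and the derivative is negative for small $\tau_2/\tau_1$. ∎

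### 4.5 Computational considerations

In Section 5, the coefficients $b_i$ are spatial gradients of the states, up to sign. Formula (4.2) then gives a method that needs no adjoint solves and no EIG evaluations.

> **Algorithm 1.**
> 1. Draw $N$ prior samples, solve the forward problem for each, and record the $b_i$.
> 2. Form $\hat\phi$ by replacing the expectation in $\phi$ with the sample mean.
> 3. Maximize the concave function $\hat\phi(x,\cdot)$ over $\Delta$ at each $x$, and form $\hat\rho$ by (4.2).
> 4. Place the sensors by (3.1).

Suppose that $w\not\equiv0$, and that $b$ has continuous paths and bounded moments of all orders, as it does in Section 5. Put $\varepsilon_N(x)=\sup_\Delta|\hat\phi-\phi|$. Hölder's inequality gives
$$
\max\Phi-\Phi(\hat\rho)\le2\|\varepsilon_N\|_{L^{1/(1-\alpha)}} .
$$
The right side tends to zero in mean, by the law of large numbers in $C(\Delta)$ and dominated convergence. Thus, for every $\varepsilon>0$, a fixed number of forward solves gives designs whose expected efficiency for the exact EIG is at least $1-\varepsilon$ as $B\to\infty$.

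## 5 Examples: subsurface permeability inference

### 5.1 Problem setup

Let $\Omega\subset\mathbb R^d$ be a bounded domain containing $\overline{Q_0}$. We assume the following about the log-permeability.

**(P)** The Gaussian field $m$ has bounded paths on $\Omega$, and $m=Y+m_{\rm s}$. Here $Y$ is the stationary field driven by $W$ with symbol $q_0\chi(\xi)|\xi|^{-\nu-d/2}$, where $q_0,\nu>0$, and $m_{\rm s}$ has paths in $C^{\nu+1}_{\rm loc}(\Omega)$.

Matérn fields of smoothness $\nu$ satisfy (P), because their symbol differs from that of $Y$ by a term that is two orders lower. The planar prior of [12], with covariance $(\delta_0I-\gamma_0\Delta)^{-2}$, satisfies it with $\nu=1$ and $q_0=1/\gamma_0$. Indeed, if $(\delta_0I-\gamma_0\Delta)m=W$ in $\Omega$, then $(\delta_0I-\gamma_0\Delta)(m-Y)$ is Hölder continuous, and interior regularity applies.

We take
$$
\theta=\nu+1,\qquad q(\omega)=iq_0\omega,\qquad\alpha=\frac d{2\nu+2+d},
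$$
so that $-\Delta X=\nabla Y$.

**Proposition 5.1.** *Assume (P). Let $u$, a function of $m$, solve $\nabla\cdot(e^{\pm m}\nabla u)=0$ weakly in $\Omega$, and let $\|u\|_{L^2(\Omega)}$ have moments of all orders. Then, for a sufficiently large $r$, Assumption 4.1 holds for each of the following states:*

*(a) $u$, with $b=\pm\nabla u$;*

*(b) $f(u)$, with $b=\pm f'(u)\nabla u$, if $f$ is smooth and has bounded derivatives;*

*(c) any weak solution $c$ of $-D\Delta c-e^{\pm m}\nabla u\cdot\nabla c=0$ with $D>0$ and $|c|\le1$, with $b=0$.*

The proof is in Appendix A. For such models, the threshold $\alpha\le1/2$ of Theorem 4.5 reads $\nu\ge d/2-1$. It always holds in the plane, and it holds in three dimensions exactly when $\nu\ge1/2$.

From now on, $\Omega=(0,1)^2$. The pressure solves $\nabla\cdot(e^m\nabla p)=0$, with no flow through the top and bottom, and the Darcy velocity is $\mathbf v=-e^m\nabla p$. For the boundary conditions below, the required moments follow from the energy estimate and Fernique's theorem. We use one planar fact: a nonconstant solution of $\nabla\cdot(e^{\pm m}\nabla u)=0$ with bounded $m$ has $\nabla u\ne0$ almost everywhere [1, Chapters 5 and 16].

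### 5.2 Pressure and a diffusing solute

Consider the model of [12, Section 5.2], with its prior. The pressure equals $1$ on the left side and $0$ on the right. The concentration $c\in[0,1]$ solves $-D\Delta c+\mathbf v\cdot\nabla c=0$ with a fixed $D>0$. Here $\alpha=1/3$.

**Corollary 5.2.** *Let $n(x)=(\mathbb E|\nabla p(x)|^{2/3})^{3/2}$. Then*
$$
\Psi_{\max}(B)\sim\frac{(\tau_pq_0^2)^{1/3}\langle|\omega_1|^{2/3}\rangle}{4\sqrt3}\Big(\int_{Q_0}n\Big)^{2/3}B^{1/3}.
$$
*Asymptotically optimal designs spend a vanishing share on concentration sensors, and their pressure measures converge weakly to the density $n/\int n$. For well-spread designs with a continuous density and $\rho_p\not\equiv0$, the gap $\Psi-\Psi^{\mathbf O}$ is asymptotic to a positive multiple of $B^{1/3}$.*

*Proof.* Proposition 5.1 gives $b_p=\nabla p$ and $b_c=0$, and $n>0$ almost everywhere. The first two claims follow from Theorem 4.3.

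The set where $\nabla p(x)$ is not deterministic is open. If its complement contained a cube, then $p$ would be deterministic on that cube up to an additive constant. Pressure designs supported there would have $\Psi=O(\log B)$, contrary to Theorem 4.2(b). The set is therefore dense, and Proposition 4.4 gives $\Phi^{\mathbf O}(\rho)<\Phi(\rho)$. ∎

### 5.3 Pressure and a non-diffusing tracer

We now set $D=0$ and prescribe the inflow instead of the pressure drop. Thus $\mathbf v\cdot e_1=1$ on the left side and $p=0$ on the right. The prior is any one satisfying (P), so $\alpha=1/(\nu+2)<1/2$.

Let $\psi$ be the stream function, with $\mathbf v=(\partial_2\psi,-\partial_1\psi)$ and $\psi(0,x_2)=x_2$. It solves $\nabla\cdot(e^{-m}\nabla\psi)=0$. The tracer is $c=c_{\rm in}(\psi)$, which satisfies $\mathbf v\cdot\nabla c=0$ and has inflow profile $c_{\rm in}$. We assume that $c_{\rm in}$ is smooth, has bounded derivatives, and satisfies $c_{\rm in}'\ne0$ almost everywhere. The Gaussian profile in [12] is an example.

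Proposition 5.1 gives $b_p=\nabla p$ and $b_c=-\nabla c$. These vectors are orthogonal, so
$$
\phi(x,\rho)=\kappa q_0^{2\alpha}\,\mathbb E\Big\langle\big(\tau_p\rho_p|\nabla p|^2\omega_1^2+\tau_c\rho_c|\nabla c|^2\omega_2^2\big)^\alpha\Big\rangle .
$$

**Corollary 5.3.** *In this model, for all prices and noise levels, every optimal density has $\rho_p>0$ and $\rho_c>0$ almost everywhere. The best single-type design has limiting efficiency strictly below one.*

*Proof.* Almost surely, $\nabla p$ and $\nabla\psi$ are nonzero almost everywhere. In particular, the preimage under $\psi$ of a null set is null, so $\nabla c\ne0$ almost everywhere. By Fubini's theorem, Theorem 4.5(a) applies at almost every $x$. At such points $w(x)$ exceeds the value of either single type, and Theorem 4.3 gives both claims. ∎

### 5.4 Failure of the pure-BAE design

We keep the model of Section 5.3 and add uncertainty about the overall level of the permeability. Let
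$$
m=m_0+tZ,
$$
where $m_0$ satisfies (P) and $Z$ is a standard normal variable independent of $m_0$ and $W$. The velocity and the tracer do not depend on $tZ$, while the pressure becomes $p=e^{-tZ}p_0$.

We assume that $\mathbb Ec$ is not constant on $Q_0$. This holds for every sufficiently large concentric square $Q_0$, because $\mathbb Ec$ has the nonconstant trace $c_{\rm in}$.

**Theorem 5.4.** *In this setting, fix any prices and noise levels, and put $\delta=\min\{2\alpha^2,\alpha(1-2\alpha)\}>0$. There is a constant $C$, independent of $t$, with the following properties.*

*(a) If $\mu^B$ is asymptotically optimal for the exact EIG, then $\limsup_B\mu_c^B(Q_0)\le Ce^{-2\alpha^2t^2}$.*

*(b) If $\mu^B$ is asymptotically optimal for the pure-BAE EIG, then $\limsup_B\mu_p^B(Q_0)\le Ce^{-(1-2\alpha)t^2}$, and*
$$
\limsup_{B\to\infty}\frac{\Psi(u;\mu^B)}{\Psi_{\max}(B)}\le Ce^{-\delta t^2}.
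$$

*Proof.* Let $\Phi_p>0$ be the maximum of $\Phi$ over pressure-only densities at $t=0$. Since $\mathbb Ee^{-2\alpha tZ}=e^{2\alpha^2t^2}$ and $z\mapsto z^\alpha$ is subadditive,
$$
\Phi(\rho)\le e^{2\alpha^2t^2}\Phi_p\|\rho_p\|^\alpha+C,\qquad\max\Phi\ge e^{2\alpha^2t^2}\Phi_p. \tag{5.1}
$$
We also have $\|\rho_p\|^\alpha\le1-\alpha\|\rho_c\|$. Part (a) follows from these inequalities and Theorem 4.3.

For (b), we must bound the whole contribution of the pressure sensors to $\Phi^{\mathbf O}$, including their ability to cancel approximation error in the tracer data. Fix $x,\omega,\rho$, and write $y_p=e^{-tZ}y_p^0$. Put
$$
V=\mathbb E|y_p|^2=e^{2t^2}\,\mathbb E|y_p^0|^2,\qquad\varepsilon=\frac{(\mathbb Ee^{-tZ})^2}{\mathbb Ee^{-2tZ}}=e^{-t^2}.
$$
We may assume $V>0$, since otherwise the pressure contributes nothing at this point.

Given $z=(z_p,z_c)$, set $f_1=1-\bar z_cy_c$ and $f_2=\bar z_p\,\mathbb E[e^{-tZ}]\,y_p^0$. Then $\|f_2\|_2^2=\varepsilon V|z_p|^2$, and independence of $Z$ gives
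$$
\mathbb E\mathcal L_\lambda(z)=\|f_1-f_2\|_2^2+\vartheta\|f_2\|_2^2+\lambda|z_c|^2,\qquad\vartheta=\frac{(1-\varepsilon)V+\lambda}{\varepsilon V}.
$$
The first two terms sum to at least $\frac{\vartheta}{1+\vartheta}\|f_1\|_2^2$. Hence
$$
-\log\min_z\mathbb E\mathcal L_\lambda(z)\le-\log\min_{z_c}\mathbb E\mathcal L_\lambda(0,z_c)+\log\frac{\lambda+V}{\lambda+(1-\varepsilon)V}.
$$
Insert this in (4.3). By (2.1), the last term contributes $\kappa\langle V^\alpha(1-(1-\varepsilon)^\alpha)\rangle\le\kappa\langle\varepsilon V^\alpha\rangle$. Integrating over $x$, we obtain
$$
\Phi^{\mathbf O}(\rho_p,\rho_c)\le\Phi^{\mathbf O}(0,\rho_c)+Ce^{-(1-2\alpha)t^2}. \tag{5.2}
$$

Let $\Phi_c^{\mathbf O}$ be the maximum of $\Phi^{\mathbf O}$ over tracer-only densities. It does not depend on $t$, and it is positive because $\mathbb E\nabla c\not\equiv0$. By (5.2), every maximizer of $\Phi^{\mathbf O}$ satisfies
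$$
\Phi_c^{\mathbf O}\le(1-\|\rho_p\|)^\alpha\,\Phi_c^{\mathbf O}+Ce^{-(1-2\alpha)t^2}.
$$
Thus $\|\rho_p\|\le Ce^{-(1-2\alpha)t^2}$, and Theorem 4.3 transfers this bound to $\mu^B$.

Finally, apply Theorem 4.2(a) to the exact EIG of $\mu^B$ and use (5.1). The limiting efficiency is at most $C(e^{-2\alpha^2t^2}+e^{-\alpha(1-2\alpha)t^2})$. ∎

For the smoothness used in [12], $\delta=1/9$. The loss comes from the criterion itself: it occurs with exact BAE statistics and exact optimization. The pure-BAE model treats the unknown factor $e^{-tZ}$ as a source of noise, whereas the exact posterior can learn it.

## 6 Conclusions

For states satisfying Assumption 4.1, the multi-type knapsack problem reduces at large budgets to a concave problem in $K$ variables at each point. In the Darcy models considered here, its solution can be computed from prior samples of the state gradients. The same analysis gives the leading term of the pure-BAE EIG. Its gap can be of the same order as the EIG, and can vary enough between designs to reverse the choice of sensor type.

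The results are asymptotic, and we have not proved a convergence rate. They concern interior point sensors, the undiscretized PDE, and fixed prices and noise levels. In particular, they do not conflict with the good performance reported in [12] at a budget of $15$. Corollaries 5.2 and 5.3 give opposite recommendations for a diffusing and a non-diffusing tracer. Describing the transition when $D\to0$ as $B\to\infty$ remains open.

## Appendix A. Proof of Proposition 5.1

We treat the plus sign; the other case follows by negating $m$, $Y$ and $X$. Choose a noninteger $\nu'<\nu$ such that
$$
\nu'':=\nu'+\min(\nu',1)>\nu ,
$$
and take $r\ge2\nu+4$. Hölder norms are taken on fixed neighborhoods of $\overline{Q_0}$ that are compactly contained in $\Omega$. The constants in $O(\cdot)$ are random, have moments of all orders, and do not depend on the base point $x_0=x_Q$ or on $\ell=\ell(Q)$.

**Step 1: regularity.** By Fernique's theorem, $\|m\|_{C^{\nu'}}$, $\|m_{\rm s}\|_{C^{\nu+1}}$ and the local supremum of $|X|$ have Gaussian tails. Rescale a ball of radius comparable to $(1+\|m\|_{C^{\nu'}})^{-1/\min(\nu',1)}$ to unit size, and divide the coefficient $e^m$ by its value at the center. The new coefficient has deterministic ellipticity and $C^{\nu'}$ bounds.

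The interior Schauder estimate [6, Chapters 6 and 8] bounds the $C^{1+\nu'}$ norm of a solution on a smaller ball by its $L^2$ norm. Scaling back costs a power of the radius, so $\|u\|_{C^{1+\nu'}}=O(1)$. In particular, $x\mapsto\nabla u(x)$ is uniformly continuous in $L^4$.

**Step 2: products.** Suppose $f_1,f_2$ have $C^\lambda$ norms $O(1)$ and vanish at $x_0$. Each differs from its Taylor polynomial by $O(|x-x_0|^\lambda)$. The functions and their Taylor polynomials are $O(|x-x_0|^{\min(\lambda,1)})$. Hence
$$
f_1f_2=\text{polynomial}+O\big(|x-x_0|^{\lambda+\min(\lambda,1)}\big), \tag{A.1}
$$
and the polynomial has coefficients $O(1)$.

Put $m_1=m-m(x_0)$ and $\tilde u=u-\nabla u(x_0)\cdot X$. From $\nabla\cdot(e^{m_1}\nabla u)=0$ and $-\Delta X=\nabla Y$, we get $-\Delta\tilde u=\nabla\cdot\mathbf F$, where
$$
\mathbf F=(e^{m_1}-1)\nabla u-Y\nabla u(x_0).
$$
With the smooth function $E(z)=(e^z-1-z)/z$, which vanishes at $0$, we can write
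$$
\mathbf F=m_1E(m_1)\nabla u+m_1\big(\nabla u-\nabla u(x_0)\big)+\big(m_{\rm s}-m(x_0)\big)\nabla u(x_0).
$$
Apply (A.1) with $\lambda=\nu'$ to the first two terms, and Taylor's theorem to the third. This gives $\mathbf F=\mathbf P+O(|x-x_0|^{\nu''})$ for a polynomial $\mathbf P$.

**Step 3: inverting the Laplacian.** Subtract from $\tilde u$ a polynomial solution of $-\Delta P=\nabla\cdot\mathbf P$. On a ball of fixed radius about $x_0$, what remains is the sum of a harmonic function of size $O(1)$ and the convolution of $\mathbf F-\mathbf P$, restricted to the ball, with the gradient of the Newtonian kernel. That gradient is bounded by $C|x|^{1-d}$.

Split $\mathbf F-\mathbf P$ over the shells $|x-x_0|\approx2^{-j}$. The $j$th potential is $O(2^{-j(\nu''+1)})$ everywhere, and it is harmonic inside its shell. If $2^{-j}\le C\ell$, we discard it. Otherwise, its Taylor polynomial of degree $r$ approximates it on $Q$ within $O(2^{-j(\nu''+1)}(2^j\ell)^{r+1})$. The harmonic remainder is approximated within $O(\ell^{r+1})$. Summing over $j$ and using $r>\nu''$, we obtain
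$$
\inf_P\sup_Q|\tilde u-P|=O(\ell^{\nu''+1}).
$$
Up to a constant factor, the infimum is attained by the $L^2(Q)$ projection of $\tilde u$ onto polynomials, whose coefficients are square integrable. Since $\nu''+1>\theta$, this proves (a).

**Step 4: the other states.** Up to a constant, $f(u)-f'(u(x_0))u$ is the product of $u-u(x_0)$ and
$$
\int_0^1\Big[f'\big(u(x_0)+z(u-u(x_0))\big)-f'(u(x_0))\Big]dz .
$$
Both factors belong to $C^{1+\nu'}$ and vanish at $x_0$. By (A.1), their product is a polynomial up to $O(\ell^{2+\nu'})$ on $Q$. Since $2+\nu'>\theta$, part (b) follows from (a).

For (c), the drift has $C^{\nu'}$ norm $O(1)$. Rescaling as in Step 1 and applying the interior Schauder estimate gives $\|c\|_{C^{2+\nu'}}=O(1)$. Taylor's theorem then gives $\operatorname{osc}_Q(c)\le C\ell^{2+\nu'}=o(\ell^\theta)$. ∎
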